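# Optimal Inference on a Regression Coefficient under Symmetric Restrictions on the Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constants, the length of the shortest confidence interval (CI) for a regression coefficient in a Gaussian random design model with $n$ observations and $k$ controls. The control coefficients in the outcome and propensity score regressions may be restricted jointly to any bounded set, convex or not, that is closed under relabeling controls and shrinking coefficients. One formula covers every such set and all $n$ and $k$. Under a fixed $\ell_1$ bound, the rate is $\sqrt{\log(ek/n)/n}$ for $n\le k\le e^n$, which settles a conjecture of Armstrong, Kolesár and Kwon. We also find the rate of their optimal bias-aware CI under every symmetric norm. For $\ell_p$ bounds with $1<p<2$, that rate is optimal when coverage is conditional on the design, but is polynomially too slow otherwise.

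## 1 Introduction

This paper asks how short a CI for the scalar $\beta$ can be in the model
$$Y_i=w_i\beta+z_i'\gamma+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where the number $k$ of controls may exceed $n$.

Armstrong, Kolesár and Kwon (2020), henceforth AKK, answer this question for a fixed design under a seminorm bound $\operatorname{Pen}(\gamma)\le C$. They show that a bias-aware CI centered at a linear estimator is nearly optimal. For $\ell_p$ penalties, they bound its length by a multiple of $n^{-1/2}(1+Ck^{1-1/p})$ if $p>1$, and of $n^{-1/2}(1+C\sqrt{\log k})$ if $p=1$.

They give matching lower bounds in two cases. For $p=2$, the bound applies to CIs that are valid conditionally on the design. For $p=1$, it applies to all CIs that are valid under a Gaussian random design, but it needs $nC^2\le k^{1-\eta}$ for some $\eta>0$. This excludes fixed $C$ with $k=n^{1+o(1)}$, where AKK conjecture a rate between $n^{-1/2}$ and $\sqrt{(\log k)/n}$.

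Our main result, Theorem 3.1, gives matching upper and lower bounds in their random design model for every bounded symmetric restriction. It needs neither convexity nor a relation between $n$ and $k$. Theorem 4.1 gives the corresponding rate under conditional coverage for every symmetric norm. For fixed $C$ and $2n\le k\le e^n$, the results specialize as follows.

| | AKK upper bound | Optimal, conditional | Optimal, unconditional |
|---|---|---|---|
| $p=1$ | $\sqrt{(\log k)/n}$ | $\sqrt{\log(ek/n)/n}$ | $\sqrt{\log(ek/n)/n}$ |
| $1<p\le2$ | $k^{1-1/p}/\sqrt n$ | $k^{1-1/p}/\sqrt n$ | $\min\Big\{\frac{\sqrt k}{n},\Big(\frac{\log(e+k/n^{3-2/p})}{n}\Big)^{1/p-1/2}\Big\}$ |

Thus, for $1<p<2$, conditional CIs shrink only if $k$ grows more slowly than a power of $n$, whereas unconditional CIs shrink whenever $\log k=o(n)$. Theorem 4.2 shows that, when $k$ is large, a linear CI achieves this gain without knowledge of the design distribution.

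Several literatures treat particular restrictions. Cai and Guo (2017), Javanmard and Montanari (2018), and Bellec and Zhang (2022) study exact sparsity. Bradic et al. (2019) characterize root-$n$ estimability under approximate sparsity, using a lower bound that needs $k\gtrsim n^2/\log^2k$. Gu et al. (2026) and Hu and Simchi-Levi (2026) obtain rates that are sharp in the worst case over classes with given approximation and estimation errors. Our bounds are sharp for each individual set.

Our estimator adapts thresholded estimators of quadratic functionals (Cai and Low, 2005; Collier, Comminges and Tsybakov, 2017). The term $\sqrt k/n$ is familiar from the estimation of signal strength (Verzelen and Gassiat, 2018; Kong and Valiant, 2018). Our lower bound compares two mixtures, as Robins et al. (2009) do for Hölder classes. Their comparison rests on a partition of the sample space, which has no counterpart here because every observation depends on every coefficient. Lemma A.2 supplies a different argument.

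Section 2 describes the model and the estimator. Section 3 states the main theorem and evaluates the rate in examples. Section 4 treats linear CIs. Proofs are collected in the appendix.

## 2 Method

### 2.1 Setup

As in Theorem 4.4 of AKK, we supplement (1) with
$$w_i=z_i'\delta+v_i,\qquad z_i\sim\mathcal N(0,I_k),\quad v_i\sim\mathcal N(0,\sigma_v^2),\quad \varepsilon_i\sim\mathcal N(0,\sigma^2),\tag{2}$$
where all $z_i,v_i,\varepsilon_i$ are independent and $n\ge2$. We stack the observations in $Y$, $w$ and $Z$. The pair $(\delta,\gamma)$ lies in a known nonempty set $\mathcal A$, which may depend on $n$ and $k$.

**Assumption 2.1.** For some $M\ge1$ and every $(\delta,\gamma)\in\mathcal A$:

1. applying the same permutation to the coordinates of $\delta$ and $\gamma$ gives an element of $\mathcal A$;
2. if $|\tilde\delta_j|\le|\delta_j|$ and $|\tilde\gamma_j|\le|\gamma_j|$ for all $j$, then $(\tilde\delta,\tilde\gamma)\in\mathcal A$;
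3. both $\delta$ and $\gamma$ lie in $\mathbb B=\{x\in\mathbb R^k:\|x\|_2\le M\}$.

The first two conditions allow $\ell_p$ and weak $\ell_p$ bounds for any $p>0$, sparsity, and elastic net and sorted $\ell_1$ penalties. They are preserved by unions and intersections, and the restrictions on $\delta$ and $\gamma$ may differ. The third condition bounds the variance explained by the controls.

Let $\Theta(\mathcal A)$ consist of all $\vartheta=(\beta,\gamma,\delta,\sigma^2,\sigma_v^2)$ with $\beta\in\mathbb R$, $(\delta,\gamma)\in\mathcal A$, and $\sigma^2,\sigma_v^2\in[1/2,2]$. Let $\vartheta^*=(0,0,0,1,1)$. Fix $\alpha\in(0,1/2)$. An interval $\hat\beta\pm\hat\chi$ is a *$1-\alpha$ CI* if $P_\vartheta(|\hat\beta-\beta|\le\hat\chi)\ge1-\alpha$ for every $\vartheta\in\Theta(\mathcal A)$. This probability averages over the design.

For $\mu\ge0$, define
$$b(\mu)=\sup_{(\delta,\gamma)\in\mathcal A}\ \sum_{j=1}^k\min\Big\{|\delta_j|,\frac{\mu}{\sqrt n}\Big\}\min\Big\{|\gamma_j|,\frac{\mu}{\sqrt n}\Big\}.$$
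This is the largest confounding $\delta'\gamma$ that coefficients of size at most $\mu/\sqrt n$ can produce. The optimal rate will be
$$R(\mathcal A)=\frac1{\sqrt n}+\inf_{\mu\ge0}\Big\{b(\mu)+\frac{\sqrt k}{n}\,e^{-\mu^2}\Big\}.\tag{3}$$
The function $b$ is nondecreasing and satisfies
$$b(\mu)\le k\mu^2/n,\qquad b(t\mu)\le t^2b(\mu)\quad(t\ge1).\tag{4}$$
In particular, it is continuous.

### 2.2 Estimator and CI

We adjust for a control only when one of its estimated coefficients exceeds a threshold. Write $[x]_\tau=\max\{-\tau,\min\{x,\tau\}\}$.

**Algorithm 2.1.** The inputs are the data, the set $\mathcal A$, and constants $K_1,K_2,K_3\ge1$.

1. Choose $\mu$ with $b(\mu)+\sqrt k\,e^{-\mu^2}/n\le R(\mathcal A)$. Set $\tau=K_2\mu/\sqrt n$ and $m=\lfloor n/2\rfloor$.
2. For a candidate value $\beta_0$, let $U_i=Y_i-w_i\beta_0$ and compute
$$\hat\delta=\frac1m\sum_{i=1}^mz_iw_i,\qquad \hat\theta=\frac1m\sum_{i=m+1}^{2m}z_iU_i,\qquad T(\beta_0)=\frac{w'U}{n}-\sum_{j=1}^k\big(\hat\delta_j\hat\theta_j-[\hat\delta_j]_\tau[\hat\theta_j]_\tau\big).$$
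3. With $\tilde\beta=w'Y/w'w$, set
$$\hat\beta=\tilde\beta-K_1+\int_{\tilde\beta-K_1}^{\tilde\beta+K_1}1\{T(\beta_0)>0\}\,d\beta_0.$$

Return $\hat\beta\pm K_3R(\mathcal A)$.

Step 3 locates the sign change of $T$ without requiring it to be unique. The two terms inside the infimum in (3) are the orders of the bias and the noise of the adjustment.

## 3 Theoretical properties

### 3.1 Efficiency among all procedures

**Theorem 3.1.** *There are positive constants $K_1,K_2,K_3,c$, depending only on $\alpha$ and $M$, such that the following hold for all $n\ge2$, all $k\ge1$, and all $\mathcal A$ satisfying Assumption 2.1.*

*(i) Algorithm 2.1 returns a $1-\alpha$ CI.*

*(ii) For every $1-\alpha$ CI with half-length $\hat\chi$, there is a $\vartheta\in\Theta(\mathcal A)$ with $\beta=0$ such that*
$$P_\vartheta\big(\hat\chi\ge cR(\mathcal A)\big)\ge1/2-\alpha.$$

*(iii) If $\mathcal A=\mathcal D\times\Gamma$ with $\Gamma\subseteq\mathcal D$, the parameter in (ii) can be taken to have $\gamma=0$. If $\mathcal A=\Gamma\times\Gamma$, it can be taken to be $\vartheta^*$.*

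Hence the minimax expected length is of order $R(\mathcal A)$. So is the minimax $1-\alpha$ quantile of the absolute estimation error. Part (iii) extends AKK's non-adaptation result to these sets: even unconditional coverage does not allow a CI to be uniformly shorter in order when $\gamma=0$.

### 3.2 Rates of convergence under $\ell_p$ and sparsity bounds

In the next two corollaries, the constants in $\asymp$ depend only on $M$. We begin with the restrictions in Theorem 4.4 of AKK.

**Corollary 3.1.** *Let $\Gamma=\{\gamma\in\mathbb B:\|\gamma\|_1\le C,\ \|\gamma\|_0\le s\}$, with $C>0$ and $s\in\{1,\dots,k\}$. Then*
$$R(\Gamma\times\Gamma)\asymp\frac1{\sqrt n}+\min\Big\{1,\ C^2,\ \frac{\sqrt k}n,\ C\sqrt{\frac{\log(e+k/(nC^2))}{n}},\ \frac sn\log\Big(e+\frac k{s^2}\Big)\Big\}.$$

Under AKK's growth conditions, this recovers their lower bound. As in their theorem, the variances may be confined to a shrinking interval: for $\mathcal A=\Gamma\times\Gamma$, our proof only uses variances within $R(\mathcal A)$ of one.

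For their conjecture, fix $C$ and take $M=\max\{1,C\}$, so that the $\ell_2$ bound is redundant. Let $n\le k\le e^n$. Without a sparsity restriction,
$$R\asymp\sqrt{\log(ek/n)/n}.$$
This is $n^{-1/2}$ when $k/n$ is bounded. It lies strictly between the two conjectured endpoints when $k/n\to\infty$ more slowly than every power of $n$. If one also keeps their sparsity bound $s\asymp\sqrt{n/\log k}$, the rate is $n^{-1/2}(1+\log(ek/n)/\sqrt{\log k})$.

We next restrict only the variance explained in the propensity score regression.

**Corollary 3.2.** *Let $k\ge n$, $C>0$, and $\mathcal A=\mathbb B\times\{\gamma\in\mathbb B:\|\gamma\|_p\le C\}$. For $1\le p\le2$,*
$$R(\mathcal A)\asymp\frac1{\sqrt n}+\min\Big\{1,\ C,\ \frac{\sqrt k}{n},\ C\Big(\frac{\log(e+k/(C^2n^{3-2/p}))}{n}\Big)^{1/p-1/2}\Big\}.$$
*For $2\le p\le\infty$, $R(\mathcal A)\asymp n^{-1/2}+\min\{1,\sqrt k/n,Ck^{1/2-1/p}\}$.*

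**Remark 3.1 (Why two mixtures are used).** Take $1<p<2$, $C=1$, and $k\asymp n^{3-2/p}$. The least favorable $\delta$ in our construction then has Euclidean norm of order one. Since $k=o(n^2)$, the data easily distinguish it from zero, so comparing this prior with the single point $\vartheta^*$ yields nothing. We show that the data can reveal that $\delta\ne0$ while hiding its alignment with $\gamma$.

## 4 Comparison with linear bias-aware CIs

In this section, $3\le n\le k\le e^n$. Let $\operatorname{Pen}$ be a *symmetric norm*, meaning one invariant to permutations and sign changes. Write $\operatorname{Pen}^*$ for its dual norm and $\Gamma=\{\gamma:\operatorname{Pen}(\gamma)\le C\}$. Put
$$\tau_0=\sqrt{\log(ek/n)/n},\qquad H(a)=\max\{\|Z'a\|_\infty/\tau_0,\ \sqrt n\|a\|_2\}.$$
Among the minimizers of $H(a)$ subject to $a'w=1$, let $\hat a$ have the smallest Euclidean norm. These weights minimize variance subject to a bound on $\|Z'a\|_\infty$. This is the tradeoff that Theorem 2.1 of AKK solves by a lasso propensity score regression. The weights depend on neither $\operatorname{Pen}$ nor $C$.

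**Lemma 4.1.** *Let $\Lambda\ge1$. Let $Z$ be any fixed matrix whose columns have Euclidean norm at most $\Lambda\sqrt n$. Let $w=f+v$, with $f$ fixed and $\|f\|_2\le\Lambda\sqrt n$. Suppose the $v_i$ are independent, with mean zero and variance in $[\Lambda^{-2},\Lambda^2]$, and that each is Gaussian or bounded in absolute value by $\Lambda$. Then $H(\hat a)\le K$ with probability at least $1-K/n$, where $K$ depends only on $\Lambda$.*

The lemma covers binary treatments with a nonlinear propensity score bounded away from zero and one. Its proof uses ideas from convex geometry and discrepancy theory, where the factor $\sqrt{\log(ek/n)}$ is classical (Gluskin, 1989; Rothvoss, 2017).

### 4.1 Conditional coverage

Let $\operatorname{cv}_\alpha(B)$ be the $1-\alpha$ quantile of $|\mathcal N(B,1)|$. For known $\sigma$, the optimal linear CI of AKK has half-length
$$R_{\mathrm{CI}}(C)=\min_{a'w=1}\ \sigma\|a\|_2\operatorname{cv}_\alpha\Big(\frac{C\operatorname{Pen}^*(Z'a)}{\sigma\|a\|_2}\Big).$$
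By their Corollary 4.1(iii), every conditionally valid 95% CI has expected half-length at least $0.717R_{\mathrm{CI}}(C)$ at $\gamma=0$.

**Theorem 4.1.** *Assume (2), with $\delta\in\mathbb B$ and $\sigma^2,\sigma_v^2\in[1/2,2]$, and let $k\ge(1+\eta)n$ for some $\eta>0$. Define $h\in\mathbb R^k$ by $h_j=\sqrt{\log(ek/\max\{j,n\})}$. With probability at least $1-K/n$, simultaneously for all symmetric norms and all $C\ge0$,*
$$\frac{1+C\operatorname{Pen}^*(h)}{K\sqrt n}\le R_{\mathrm{CI}}(C)\le K\,\frac{1+C\operatorname{Pen}^*(h)}{\sqrt n},$$
*and the weights $\hat a$ achieve the upper bound. Here $K$ depends only on $\alpha,M,\eta$.*

We have $\|h\|_\infty=\sqrt{\log(ek/n)}$, and $\|h\|_q\asymp k^{1/q}$ for each fixed $q<\infty$. AKK's upper bound is therefore sharp under conditional coverage for every $p>1$.

### 4.2 Unknown design distribution

Algorithm 2.1 uses the distribution of $z_i$. To dispense with it, define
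$$\overline B=\sup_{\gamma\in\Gamma}\ \min_{\gamma_1+\gamma_2=\gamma}\{\tau_0\|\gamma_1\|_1+\|\gamma_2\|_2\}.$$
The weights balance the first component, and the second is treated as approximation error. Gu et al. (2026) make an analogous tradeoff for general learners. Given $\Lambda\ge1$, consider
$$\hat a'Y\pm\Lambda\sqrt{2/\alpha}\;H(\hat a)\,\big(n^{-1/2}+\overline B\big),\tag{5}$$
interpreted as the real line if $w=0$.

**Theorem 4.2.** *(i) Suppose (1) holds with $\gamma\in\Gamma$, $E[Z'Z/n]\preceq\Lambda^2I_k$, and $E[\varepsilon\varepsilon'\mid w,Z]\preceq\Lambda^2I_n$. Then (5) covers $\beta$ with probability at least $1-\alpha$. Under the conditions of Lemma 4.1, its half-length is at most $K(n^{-1/2}+\overline B)$ with probability at least $1-K/n$, where $K$ depends only on $\alpha$ and $\Lambda$.*

*(ii) Suppose that, for some $\eta\in(0,1/2)$,*
$$\eta\overline B\le\min\{1,\ n^{-1/2}(k/n)^{1/2-\eta}\}.\tag{6}$$
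*Then $R(\mathbb B\times(\Gamma\cap\mathbb B))\ge c_\eta(n^{-1/2}+\overline B)$ for a constant $c_\eta>0$ depending only on $\eta$.*

Under (6), Theorem 3.1 thus shows that no CI improves on the rate of (5), even one that is valid only in model (2). Condition (6) holds for every symmetric norm if $\overline B$ is bounded and $k\ge n^{2+\epsilon}$ for a fixed $\epsilon>0$. It holds for all $k$ in the range of this section under a fixed $\ell_1$ bound.

**Remark 4.1 (Scope).** We have not optimized constants. We also do not determine the rate for an unknown design distribution when (6) fails. Knowledge of the design can matter there: for dense coefficients and $k$ a multiple of $n$ greater than one, Lu (2026) shows that an unknown covariance rules out root-$n$ estimation of linear functionals.

## Appendix A Proofs

Unnumbered constants $K$ and $c$ may change between occurrences. They depend only on the quantities allowed in the result being proved. We use the standard Gaussian Poincaré and concentration inequalities. For standard normal $g$, these give $\operatorname{var}F(g)\le E\|\nabla F(g)\|_2^2$ for locally Lipschitz $F$, and $Ee^{t(F(g)-EF(g))}\le e^{t^2\lambda^2/2}$ for $\lambda$-Lipschitz $F$.

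### A.1 Proof of Theorem 3.1(i)

Since $|\tilde\beta-\beta|\le\|Z\gamma+\varepsilon\|_2/\|w\|_2$, we can choose $K_1$ so that $|\tilde\beta-\beta|\le K_1$ with probability at least $1-\alpha/2$.

Fix a nonrandom $\beta_0$ such that $\Delta=\beta-\beta_0$ satisfies $0<|\Delta|\le2K_1$. Put $\theta=\gamma+\Delta\delta$ and $R=R(\mathcal A)$. Then
$$U_i=z_i'\theta+\Delta v_i+\varepsilon_i,\qquad E[w_iU_i]=\Delta\sigma_v^2+\delta'\theta.$$

**Step 1: Bias.** Let $\mathcal F$ be generated by $w_1,\dots,w_m$ and $U_{m+1},\dots,U_{2m}$. Define
$$\kappa_1=\frac{\sum_{i=1}^mw_i^2}{mEw_1^2},\qquad\kappa_2=\frac{\sum_{i=m+1}^{2m}U_i^2}{mEU_1^2}.$$
These are independent $\chi_m^2/m$ variables. The event $\mathcal E=\{\kappa_1,\kappa_2\le2\}$ therefore has probability at least $1-K/n$.

Given $\mathcal F$, the vectors $\hat\delta$ and $\hat\theta$ are independent and Gaussian, with means $\kappa_1\delta$ and $\kappa_2\theta$. On $\mathcal E$, their covariance matrices are at most $(K/n)I_k$. Let $e_{1j}=\hat\delta_j-\kappa_1\delta_j$ and $e_{2j}=\hat\theta_j-\kappa_2\theta_j$. Each function
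$$\phi_{lj}(x)=E\big([x+e_{lj}]_\tau\mid\mathcal F\big)$$
is odd and nondecreasing, and satisfies $|\phi_{lj}(x)|\le\min\{|x|,\tau\}$.

Write $f(x,y)=xy-[x]_\tau[y]_\tau$ and $F=\sum_jf(\hat\delta_j,\hat\theta_j)$. Then $T(\beta_0)=\Delta\sigma_v^2+G+\zeta$, where
$$G=\sum_j\phi_{1j}(\kappa_1\delta_j)\,\phi_{2j}(\kappa_2\gamma_j+\kappa_2\Delta\delta_j),$$
$$\zeta=\big(w'U/n-E[w_1U_1]\big)+(1-\kappa_1\kappa_2)\delta'\theta-\big(F-E[F\mid\mathcal F]\big).$$
Because $\delta_j\phi_{1j}(\kappa_1\delta_j)\ge0$ and $\phi_{2j}$ is nondecreasing, on $\mathcal E$ we have
$$\operatorname{sign}(\Delta)G\ge\operatorname{sign}(\Delta)\sum_j\phi_{1j}(\kappa_1\delta_j)\phi_{2j}(\kappa_2\gamma_j)\ge-4b(K_2\mu)\ge-4K_2^2R.\tag{7}$$

**Step 2: Variance.** Almost everywhere, $|\partial_xf|\le|y|$ and $|\partial_yf|\le|x|$. Also, $f$ vanishes on $[-\tau,\tau]^2$. Hence, for $u,e\in\mathbb R^2$, almost everywhere,
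$$\|\nabla f(u+e)\|_2^2\le\|u+e\|_2^2\,1\{\|u+e\|_2\ge\tau\}\le4\|u\|_2^2+4\|e\|_2^2\,1\{\|e\|_2\ge\tau/2\}.$$
Apply this with $u=(\kappa_1\delta_j,\kappa_2\theta_j)$ and $e=(e_{1j},e_{2j})$. The Poincaré inequality and Gaussian tail bounds give, on $\mathcal E$,
$$\operatorname{var}(F\mid\mathcal F)\le\frac Kn\Big(1+\frac kn\,e^{-n\tau^2/K}\Big).$$
This $K$ does not depend on $K_2$, so we may take $K_2^2\ge2K$. The other two terms of $\zeta$ have second moments at most $K/n$. Thus
$$E[\zeta^21_{\mathcal E}]\le K\big(1/n+ke^{-2\mu^2}/n^2\big)\le KR^2.\tag{8}$$

**Step 3: Inversion.** If $|\Delta|\ge16K_2^2R$, then (7), (8) and $\sigma_v^2\ge1/2$ give
$$P\big(\Delta\,T(\beta_0)\le0\big)\le K/n+KR^2/\Delta^2.$$
On the event $|\tilde\beta-\beta|\le K_1$,
$$|\hat\beta-\beta|\le\int_{\beta-2K_1}^{\beta+2K_1}1\{(\beta-\beta_0)T(\beta_0)\le0\}\,d\beta_0.$$
By Fubini's theorem, the integral has expectation at most $KR$. Markov's inequality gives the claim for $K_3\ge2K/\alpha$. ∎

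### A.2 Comparing two Gaussian mixtures

For a $k\times2$ matrix $A$ of operator norm less than one, let $P_A$ be the centered Gaussian law of $(\xi,z)\in\mathbb R^2\times\mathbb R^k$ with
$$E\xi\xi'=I_2,\qquad Ezz'=I_k,\qquad Ez\xi'=A.$$
Let $E_0$ denote expectation under independent draws from $P_0$.

**Lemma A.1.** *Let $L_A=dP_A^N/dP_0^N$. Let $\pi$ be a probability measure and $\nu$ a signed measure, both finitely supported on $\{\|A\|_F\le r\}$, where $r\le1/6$. Then*
$$E_0\frac{(\int L_A\,d\nu)^2}{\int L_A\,d\pi}\le e^{5Nr^2}\iint\det(I_2-9A'B)^{-N}\,d\nu(A)\,d\nu(B).$$

*Proof.* Gaussian integration gives $E_0L_AL_B=\det(I_2-A'B)^{-N}$. If $s_1,s_2$ are the singular values of $A$, the covariance matrix of $P_A$ has eigenvalues $1\pm s_1$, $1\pm s_2$, and otherwise one. A second Gaussian integral gives
$$E_0L_A^{-2}=\prod_{i=1}^2\big\{(1-s_i^2)^{3/2}(1-9s_i^2)^{-1/2}\big\}^N\le e^{9Nr^2}.$$
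By Jensen's inequality, $E_0(\int L_A\,d\pi)^{-2}\le e^{9Nr^2}$.

Let $\mathcal Uf(x)=Ef(x/\sqrt3+\sqrt{2/3}\,g)$, with $g$ standard normal. The hypercontractive inequality of Nelson (1973) states that $(E_0|\mathcal Uf|^4)^{1/2}\le E_0f^2$. If $X$ has density $f$ relative to the standard normal law, then $X/\sqrt3+\sqrt{2/3}\,g$ has density $\mathcal Uf$. Comparing covariance matrices shows that $L_A=\mathcal UL_{3A}$. Therefore
$$\Big\{E_0\Big(\int L_A\,d\nu\Big)^4\Big\}^{1/2}\le E_0\Big(\int L_{3A}\,d\nu\Big)^2=\iint\det(I_2-9A'B)^{-N}\,d\nu\,d\nu.$$
The Cauchy–Schwarz inequality completes the proof. ∎

We now construct the priors. Let $k\ge n\ge2$ and $J\le k/2$. Given $u_j=(x_j,y_j)'$ for $j=1,\dots,J$, put
$$r_j=\|u_j\|_2,\qquad\rho=\sum_jr_j|y_j|,\qquad k_j=1+\Big\lfloor\frac{kr_j|y_j|}{2\rho}\Big\rfloor,$$
and assume $\rho>0$. Since $\sum_jk_j\le k$, there are disjoint blocks of coordinates of sizes $k_1,\dots,k_J$. Draw $S_j$ uniformly from the $2k_j$ signed coordinate vectors in block $j$, independently over $j$. Set
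$$A_S=\sum_jS_j(x_j,y_j),\qquad A_S^0=\sum_jS_j(x_j,0),\qquad\bar P_1=E_SP_{A_S}^n,\qquad\bar P_0=E_SP_{A_S^0}^n.$$

**Lemma A.2.** *Suppose $\sum_jr_j^2\le1/72$, $\max_jr_j^2\le\lambda/n$, and $t=n\rho/\sqrt k\le1$. Then, for a universal constant $K_0\ge1$,*
$$\operatorname{KL}(\bar P_1\|\bar P_0)\le K_0e^{K_0\lambda}\,t.$$

*Proof.* **Step 1: Reduction to posterior overlaps.** Write $X_i=(\xi_{i1},z_i)$. The law of $(X_1,\dots,X_n)$ is the same under both mixtures. Under $\bar P_0$, the $\xi_{i2}$ are independent standard normal variables, independent of all the $X_i$.

Apply the chain rule to $\xi_{12},\dots,\xi_{n2}$ given all the $X_i$. By convexity of the divergence, the $i$th term can only increase if we condition on every $\xi_{l2}$ with $l\ne i$. By exchangeability,
$$\operatorname{KL}(\bar P_1\|\bar P_0)\le n\,E\operatorname{KL}\big(\mathcal L(\xi_{n2}\mid X_n,D)\,\|\,\mathcal N(0,1)\big),$$
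where $D$ denotes the first $n-1$ observations and the expectation is under $\bar P_1$.

Let $\pi_D$ be the posterior law of $S$ given $D$. Using likelihood ratios for one observation, put $f=\int L_{A_S}\,d\pi_D$ and $f^0=\int L_{A_S^0}\,d\pi_D$. The conditional density of $\xi_{n2}$ relative to $\mathcal N(0,1)$ is $f/f^0$. Given $D$, the expected divergence is therefore
$$E_0f\log(f/f^0)\le E_0(f-f^0)^2/f^0.$$

Let $S,\tilde S$ be conditionally independent draws from $\pi_D$. Define the overlaps $O_j=S_j'\tilde S_j$ and the matrix
$$Q=9A_S'A_{\tilde S}=9\sum_jO_ju_ju_j'.$$
Apply Lemma A.1 with $N=1$, with $\pi$ the posterior law of $A_S^0$, and with $\nu$ the difference between the posterior laws of $A_S$ and $A_S^0$. Whenever either matrix has a zero second column, the determinant in that lemma is $1-Q_{11}$. The four terms of the double integral thus combine into the posterior expectation of
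$$\frac1{\det(I_2-Q)}-\frac1{1-Q_{11}}=\frac{(1-Q_{11})Q_{22}+Q_{12}^2}{(1-Q_{11})\det(I_2-Q)}.$$
Since $Q$ has operator norm at most $1/8$,
$$\operatorname{KL}(\bar P_1\|\bar P_0)\le Kn\,E\big(|Q_{22}|+Q_{12}^2\big).\tag{9}$$

**Step 2: Moments of the overlaps.** We claim that
$$EO_j^2\le\frac{Ke^{K\lambda}}{k_j},\qquad0\le EO_jO_l\le Ke^{K\lambda}\,\frac{n^2r_j^2r_l^2}{k_jk_l}\quad(j\ne l).\tag{10}$$
For any $j$ and $l$, conditional independence gives
$$EO_jO_l=E\big\|E[S_jS_l'\mid D]\big\|_F^2.$$
Let $\mathcal I=\{j,l\}$. By Jensen's inequality, the right-hand side can only increase if we also condition on $(S_i)_{i\notin\mathcal I}$.

Given these vectors, transform each observation invertibly by replacing $\xi$ with
$$\Omega^{-1/2}\Big(\xi-\sum_{i\notin\mathcal I}u_iS_i'z\Big),\qquad\Omega=I_2-\sum_{i\notin\mathcal I}u_iu_i'.$$
Given $S$, the transformed observations are independent draws from $P_{\bar A}$, where
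$$\bar A=\sum_{i\in\mathcal I}S_i\bar u_i',\qquad\bar u_i=\Omega^{-1/2}u_i.$$
Their law does not involve the revealed vectors. Moreover, $\|\bar u_i\|_2^2\le2r_i^2$, so $\|\bar A\|_F^2\le\min\{1/36,4\lambda/n\}$.

In this reduced model, with prior $\pi$, the posterior mean of a function $\varphi$ has second moment $E_0[(\int\varphi L_{\bar A}\,d\pi)^2/\int L_{\bar A}\,d\pi]$. Apply Lemma A.1 with $N=n-1$ to each entry of $S_jS_l'$ and sum. This gives
$$EO_jO_l\le e^{20\lambda}E[o_jo_l\Phi(o)],\qquad\Phi(o)=\det\Big(I_2-9\sum_{i\in\mathcal I}o_i\bar u_i\bar u_i'\Big)^{-(n-1)}.$$
Here the $o_i$ are the overlaps of two independent *prior* draws. They are independent, equal $1$ and $-1$ with probability $1/(2k_i)$ each, and are zero otherwise.

On $[-1,1]^{\mathcal I}$, we have $\Phi\le e^{72\lambda}$. This proves (10) for $j=l$. For $j\ne l$, let $W=(I_2-9\sum_{i\in\mathcal I}o_i\bar u_i\bar u_i')^{-1}$, which has operator norm at most $4/3$. Then
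$$\partial_j\log\Phi=9(n-1)\bar u_j'W\bar u_j,\qquad\partial_j\partial_l\log\Phi=81(n-1)(\bar u_j'W\bar u_l)^2.$$
Hence $|\partial_j\partial_l\Phi|\le Ke^{72\lambda}n^2r_j^2r_l^2$. The second bound in (10) now follows from
$$E[o_jo_l\Phi(o)]=\frac1{4k_jk_l}\iint_{[-1,1]^2}\partial_j\partial_l\Phi.$$

**Step 3: Summation.** By (10), for any real numbers $\omega_j$,
$$E\Big(\sum_j\omega_jO_j\Big)^2\le Ke^{K\lambda}\Big\{\sum_j\frac{\omega_j^2}{k_j}+\Big(n\sum_j\frac{|\omega_j|r_j^2}{k_j}\Big)^2\Big\}.$$
We use $\omega_j=y_j^2$ and $\omega_j=x_jy_j$. Both satisfy $|\omega_j|\le r_j|y_j|$. The block sizes ensure that $r_j|y_j|/k_j\le2\rho/k$, so in both cases
$$\sum_j\omega_j^2/k_j\le2\rho^2/k=2t^2/n^2.$$
They also give
$$n\sum_j\frac{y_j^2r_j^2}{k_j}\le\frac{2n\rho^2}k=\frac{2t^2}n,\qquad n\sum_j\frac{|x_jy_j|r_j^2}{k_j}\le\frac{2n\rho}k\le\frac{2t}{\sqrt n}.$$
Thus $EQ_{22}^2\le Ke^{K\lambda}t^2/n^2$ and $EQ_{12}^2\le Ke^{K\lambda}t^2/n$. Substituting into (9) proves the lemma. ∎

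### A.3 Proof of Theorem 3.1(ii) and (iii)

Suppose $\bar P_0$ and $\bar P_1$ are finite mixtures over $\Theta(\mathcal A)$, with $\beta=0$ and $\beta=\beta_1$ respectively. If their total variation distance is at most $1/2-\alpha$, any $1-\alpha$ CI contains both values with $\bar P_0$-probability at least $1/2-\alpha$. Some component $\vartheta$ of $\bar P_0$ then satisfies
$$P_\vartheta(\hat\chi\ge|\beta_1|/2)\ge1/2-\alpha.\tag{11}$$
By Pinsker's inequality, it suffices to make the KL divergence small. Below, $\epsilon\in(0,1/(20M))$ is a sufficiently small constant depending on $\alpha$ and $M$.

**Step 1: The parametric bound.** Changing $\beta$ in $\vartheta^*$ to $\epsilon/\sqrt n$ gives divergence $\epsilon^2/2$. This proves both parts when $R(\mathcal A)\le3/\sqrt n$.

Assume now that $R(\mathcal A)>3/\sqrt n$. Then $b$ is not identically zero, so there is a $\mu_*>0$ with
$$b_*:=b(\mu_*)=\sqrt k\,e^{-\mu_*^2}/n.$$
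Since $R(\mathcal A)\le n^{-1/2}+2b_*$, we have $b_*>n^{-1/2}$. It follows that $k>n$ and $R(\mathcal A)\le3b_*$.

**Step 2: Choice of coefficients.** By Assumption 2.1, there is a pair $(d,g)\in\mathcal A$ with entries in $[0,\mu_*/\sqrt n]$ and $d'g\ge b_*/2$. Retain the $\lfloor k/2\rfloor\ge k/3$ coordinates with the largest products $d_jg_j$. Among these, retain either those with $g_j\le d_j$ or those with $g_j>d_j$, whichever contribute more to $d'g$. Set the other coordinates to zero and label the retained ones $1,\dots,J$. Then
$$J\le k/2,\qquad b_*/12\le d'g\le b_*.$$

If $\mathcal A=\mathcal D\times\Gamma$ with $\Gamma\subseteq\mathcal D$ and $d\le g$, replace $d$ by $g$. If $\mathcal A=\Gamma\times\Gamma$, replace the smaller vector by the larger. These changes preserve membership in $\mathcal A$ and the displayed bounds. They ensure $g\le d$ and $g=d$, respectively.

**Step 3: The alternative.** For signed coordinate vectors $S_j$ in disjoint blocks, set
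$$\delta=\epsilon\sum_jd_jS_j,\qquad\gamma=\epsilon\sum_jg_jS_j,\qquad\beta=\beta_1=-\epsilon^2d'g,$$
$$\sigma_v^2=1-\|\delta\|_2^2,\qquad\sigma^2=1-\|\gamma\|_2^2+\beta_1^2.$$
This parameter lies in $\Theta(\mathcal A)$, and $-1\le\beta_1<0$. Direct calculation gives $\operatorname{var}(w_i,Y_i)=I_2$, $Ez_iw_i=\delta$, and
$$Ez_iY_i=\sum_j\theta_jS_j,\qquad\theta_j=\epsilon(g_j+\beta_1d_j).$$

**Step 4: The null.** We apply the construction of Section A.2 in one of three ways.

*Case 1: $g\le d$.* Take $\xi=(w,Y)'$, $x_j=\epsilon d_j$, and $y_j=\theta_j$. Then $r_j\le2\epsilon d_j$ and
$$\rho\le2\epsilon^2\sum_jd_j(g_j+|\beta_1|d_j)\le4|\beta_1|.$$
The law $P_{A_S^0}$ has $\beta=0$, $\gamma=0$ and $\sigma^2=1$, with $\delta$ and $\sigma_v^2$ unchanged.

*Case 2: $d\le g$.* Take $\xi=(Y,w)'$, $x_j=\theta_j\in[0,\epsilon g_j]$, and $y_j=\epsilon d_j$. Then $r_j\le2\epsilon g_j$ and $\rho\le2|\beta_1|$. The law $P_{A_S^0}$ has $\beta=0$, $\delta=0$, $\sigma_v^2=1$, $\gamma=\sum_j\theta_jS_j$, and $\sigma^2=1-\sum_j\theta_j^2$.

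*Case 3: $d=g$.* Here $Ez_i(w_i,Y_i)=\delta\,(1,1+\beta_1)$. A fixed rotation of $(w,Y)'$ gives $x_j=0$ and $y_j=\epsilon d_j\sqrt{1+(1+\beta_1)^2}$. Then $r_j\le2\epsilon d_j$ and $\rho\le2|\beta_1|$. The law $P_{A_S^0}$ corresponds to $\vartheta^*$.

In every case, the null parameters lie in $\Theta(\mathcal A)$. Also $\rho>0$, since otherwise the null and alternative laws would coincide despite having different regression coefficients. Lemma A.2 applies with
$$\lambda=4\epsilon^2\mu_*^2,\qquad t\le4\epsilon^2nb_*/\sqrt k=4\epsilon^2e^{-\mu_*^2}.$$
Once $4K_0\epsilon^2\le1$, the divergence is at most $4K_0\epsilon^2$. Since $|\beta_1|\ge\epsilon^2R(\mathcal A)/36$, (11) proves part (ii). Cases 1 and 3 prove part (iii). ∎

### A.4 Proofs of Corollaries 3.1 and 3.2

Put $V=\sqrt k/n$. Suppose that $b(\mu)\asymp\min_i\lambda_i\mu^{2\psi_i}$ for $\mu\ge1$, where $\lambda_i>0$ and $\psi_i\in[0,1]$. We claim that
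$$R(\mathcal A)\asymp n^{-1/2}+\min\Big\{V,\ \min_i\lambda_i\log^{\psi_i}(e+V^2/\lambda_i^2)\Big\}.\tag{12}$$
The infimum in (3) over $\mu\le1$ lies in $[V/e,V]$. It therefore suffices to show that
$$\inf_{\mu\ge1}\big(\lambda\mu^{2\psi}+Ve^{-\mu^2}\big)\asymp\lambda l^\psi,\qquad l=\log(e+V^2/\lambda^2).$$
Taking $\mu^2=l$ gives the upper bound. If $\mu^2\ge l/4$, the first term gives the lower bound. If $1\le\mu^2<l/4$, then $V\ge\lambda e^{l/2}/2$, and the second term is at least $\lambda e^{l/4}/2\ge\lambda l/8$. This proves (12).

Now let $\mu\ge1$ and $\tau=\mu/\sqrt n$.

For Corollary 3.1, $b(\mu)\le\min\{M^2,C^2,C\tau,s\tau^2\}$. For the reverse bound, put $x=\min\{\tau,C,1\}$. Let $\delta=\gamma$ have $\lfloor\min\{s,C/x,x^{-2}\}\rfloor$ entries equal to $x$ and the rest zero. This gives $b(\mu)\ge\frac12\min\{1,C^2,C\tau,s\tau^2\}$.

For Corollary 3.2, let $\delta$ and $\gamma$ share a support of size $m\ge\tau^{-2}$, with entries $m^{-1/2}$ and $\min\{m^{-1/2},Cm^{-1/p}\}$ respectively. Then $b(\mu)\ge\min\{1,Cm^{1/2-1/p}\}$.

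If $p\le2$, take $m=\lceil\tau^{-2}\rceil\le n$. With $1/p+1/q=1$, Hölder's inequality and $\|\delta\|_q\le\|\delta\|_\infty^{1-2/q}\|\delta\|_2^{2/q}$ give the matching upper bound. Thus $b(\mu)\asymp\min\{1,C,C\tau^{2/p-1}\}$.

If $p\ge2$, take $m=k$. The inequality $\|\gamma\|_2\le Ck^{1/2-1/p}$ then shows that $b(\mu)\asymp\min\{1,Ck^{1/2-1/p}\}$. Both corollaries follow from (12). ∎

### A.5 Proof of Lemma 4.1

Set $\epsilon=1/(48\Lambda^4)$ and $t^2=2\log(ek/(n\epsilon^2))$. Let $d(u)$ be the Euclidean distance from $u$ to the convex set
$$\mathcal K=\{u\in\mathbb R^n:\|Z'u\|_\infty\le2\Lambda^2t\sqrt n\}.$$
The inequality of Šidák (1967) states that $P(|G_j|\le t_j\text{ for all }j)\ge\prod_jP(|G_j|\le t_j)$ for any centered Gaussian vector $G$. For $g\sim\mathcal N(0,I_n)$, it gives
$$P(2\Lambda g\in\mathcal K)\ge(1-e^{-t^2/2})^k\ge e^{-n\epsilon^2}.$$
Gaussian concentration bounds the same probability above by $\exp\{-(Ed(2\Lambda g))^2/(8\Lambda^2)\}$. Hence $Ed(2\Lambda g)\le3\Lambda\epsilon\sqrt n$.

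Each $v_i$ is dominated by $2\Lambda g_i$ in the convex order. This is immediate for Gaussian $v_i$. A centered variable in $[-\Lambda,\Lambda]$ is dominated by $\Lambda\operatorname{sign}(g_i)$, and hence by $\Lambda\sqrt{\pi/2}\,g_i$, by Jensen's inequality. Applying this one coordinate at a time to the convex function $e^d$ gives
$$Ee^{d(v)}\le Ee^{d(2\Lambda g)}\le\exp(3\Lambda\epsilon\sqrt n+2\Lambda^2).$$
By the Markov and Chebyshev inequalities, with probability at least $1-K/n$,
$$d(v)\le4\Lambda\epsilon\sqrt n,\qquad\|v\|_2\le2\Lambda\sqrt n,\qquad v'w\ge n/(2\Lambda^2).$$
On this event, the projection $u$ of $v$ onto $\mathcal K$ satisfies $\|u\|_2\le2\Lambda\sqrt n$ and
$$u'w\ge n/(2\Lambda^2)-12\Lambda^2\epsilon n=n/(4\Lambda^2).$$
Since $t\le K\sqrt n\,\tau_0$, we obtain $H(\hat a)\le H(u/u'w)\le K$. ∎

### A.6 Proof of Theorem 4.1

We may assume that $n$ is large, by enlarging $K$. Let $\|x\|_{(j)}$ be the sum of the $j$ largest absolute entries of $x$. Ky Fan's dominance theorem states that $\|x\|_{(j)}\le\|y\|_{(j)}$ for all $j$ implies $\|x\|\le\|y\|$ for every symmetric norm (Bhatia, 1997, Chapter IV). The definition of $h$ and Jensen's inequality give $jh_j\le\|h\|_{(j)}\le\sqrt2\,jh_j$.

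**Step 1: Large $j$.** For $g\sim\mathcal N(0,I_k)$ and $j\ge n$,
$$c_1jh_j\le E\|g\|_{(j)}\le Kjh_j$$
for a universal $c_1\in(0,1)$. For the lower bound, take the largest absolute entry in each of $j$ disjoint groups of size $\lfloor k/j\rfloor$. For the upper bound, note that $\|g\|_{(j)}$ is the maximum of $g'u$ over at most $(2ek/j)^j$ vectors $u$ of norm $\sqrt j$.

For a finite set $T$ of vectors of norm $r$, the comparison inequalities of Gordon (1985) give
$$E\min_{\|a\|_2=1}\max_{u\in T}a'Zu\ge E\max_{u\in T}g'u-r\sqrt n,\qquad E\max_{\|a\|_2=1}\max_{u\in T}a'Zu\le E\max_{u\in T}g'u+r\sqrt n.$$
Both extrema are $r$-Lipschitz in $Z$. Apply concentration with $r=\sqrt j$ and deviation $c_1j/4$, and sum over $j\ge n$. With probability at least $1-Ke^{-cn}$, every unit vector $a$ satisfies
$$\|Z'a\|_{(j)}\le Kjh_j\quad(j\ge n),\qquad\|Z'a\|_{(j)}\ge c_1jh_j/2\quad(j\ge j_0),\tag{13}$$
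where $j_0=\lceil16n/c_1^2\rceil$.

**Step 2: Small $j$.** If $k\ge j_0$, then for $j<j_0$,
$$\|Z'a\|_{(j)}\ge(j/j_0)\|Z'a\|_{(j_0)}\ge cjh_j.$$

If $k<j_0$, all $h_j$ are bounded. Put $\kappa=1-(1+\eta)^{-1/2}$ and $m=\lceil\epsilon k\rceil$. Choose $\epsilon=\epsilon(\eta)>0$ so that $\binom km\le e^{\kappa^2k/64}$ and $\sqrt{k-m}\ge(1-\kappa/4)\sqrt k$ for large $n$.

A standard Gaussian $(k-m)\times n$ matrix has smallest singular value at least $\sqrt{k-m}-\sqrt n-t$, except with probability $e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $t=\kappa\sqrt k/4$ and use a union bound. With probability at least $1-e^{-ck}$, deleting any $m$ entries of $Z'a$ leaves a vector of norm at least $\kappa\sqrt k/2$, for every unit $a$. The $m$ largest absolute entries are then at least $\kappa/2$. Again $\|Z'a\|_{(j)}\ge cjh_j$ for all $j$.

**Step 3: Conclusion.** With probability at least $1-K/n$, the columns of $Z$ have norm at most $3\sqrt n$, $\|Z\delta\|_2\le3M\sqrt n$, and $\|w\|_2\le K\sqrt n$. Here we use $k\le e^n$. Every $a$ with $a'w=1$ then satisfies $\|a\|_2\ge c/\sqrt n$. By dominance, it also satisfies
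$$\operatorname{Pen}^*(Z'a)\ge c\operatorname{Pen}^*(h)/\sqrt n.$$

Conversely, Lemma 4.1, applied conditionally on $Z$, gives $\|\hat a\|_2\le K/\sqrt n$ and $\|Z'\hat a\|_{(j)}\le Kjh_j/\sqrt n$ for $j\le n$. The first bound in (13) extends this to all $j$. Hence $\operatorname{Pen}^*(Z'\hat a)\le K\operatorname{Pen}^*(h)/\sqrt n$. The theorem follows because $\operatorname{cv}_\alpha(B)\asymp1+B$. ∎

### A.7 Proof of Theorem 4.2

For part (i), choose a nonrandom decomposition $\gamma=\gamma_1+\gamma_2$ with $\tau_0\|\gamma_1\|_1+\|\gamma_2\|_2\le\overline B$. By Markov's inequality, each of the bounds
$$\|Z\gamma_2\|_2\le\Lambda\sqrt{2n/\alpha}\,\|\gamma_2\|_2,\qquad|\hat a'\varepsilon|\le\Lambda\sqrt{2/\alpha}\,\|\hat a\|_2$$
fails with probability at most $\alpha/2$. Coverage follows from
$$|\hat a'Y-\beta|\le\|Z'\hat a\|_\infty\|\gamma_1\|_1+\|\hat a\|_2\|Z\gamma_2\|_2+|\hat a'\varepsilon|.$$
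Lemma 4.1 gives the length bound.

For part (ii), let $m=\lceil\tau_0^{-2}\rceil\le n$, so that $1\le m\tau_0^2\le2$. Given a nonzero $\gamma\in\Gamma$, take absolute values and replace the $m$ largest entries by their average. The resulting vector $\bar\gamma$ lies in $\Gamma$, by symmetry and convexity. Taking $\gamma_1$ to consist of these $m$ entries of $\gamma$ gives
$$\tau_0\|\gamma_1\|_1+\|\gamma-\gamma_1\|_2\le\sqrt3\,\|\bar\gamma\|_2.$$
The unit vector $u=\bar\gamma/\|\bar\gamma\|_2$ has $\|u\|_\infty\le m^{-1/2}\le\tau_0$. The pair $(u,\min\{1,\|\bar\gamma\|_2\}u)$ lies in $\mathcal A=\mathbb B\times(\Gamma\cap\mathbb B)$. Taking the supremum over $\gamma$ yields
$$b(\sqrt n\,\tau_0)\ge\min\{1,\overline B/\sqrt3\}.$$
By monotonicity, the infimum in (3) is at least $\min\{b(\mu),\sqrt k\,e^{-\mu^2}/n\}$ for every $\mu$. Take $\mu^2=\eta\log(ek/n)$ and use (4). Then
$$R(\mathcal A)\ge n^{-1/2}+\min\big\{\eta,\ \eta\overline B/\sqrt3,\ e^{-\eta}n^{-1/2}(k/n)^{1/2-\eta}\big\}.$$
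Under (6), the minimum is at least $c_\eta\overline B$. ∎

## References

Armstrong, T. B., M. Kolesár and S. Kwon (2020). Bias-aware inference in regularized regression models. arXiv:2012.14823. Theorem numbers refer to the revised version.

Bellec, P. C. and C.-H. Zhang (2022). De-biasing the lasso with degrees-of-freedom adjustment. *Bernoulli* 28.

Bhatia, R. (1997). *Matrix Analysis*. Springer.

Bradic, J., V. Chernozhukov, W. K. Newey and Y. Zhu (2019). Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213.

Cai, T. T. and Z. Guo (2017). Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *Annals of Statistics* 45.

Cai, T. T. and M. G. Low (2005). Nonquadratic estimators of a quadratic functional. *Annals of Statistics* 33.

Collier, O., L. Comminges and A. B. Tsybakov (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Annals of Statistics* 45.

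Davidson, K. R. and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I.

Gluskin, E. D. (1989). Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Mathematics of the USSR-Sbornik* 64.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics* 50.

Gu, Y., Q. Yin, T. Cai and J. Fan (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hu, H. and D. Simchi-Levi (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.

Javanmard, A. and A. Montanari (2018). Debiasing the lasso: Optimal sample size for Gaussian designs. *Annals of Statistics* 46.

Kong, W. and G. Valiant (2018). Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems* 31.

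Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

Nelson, E. (1973). The free Markoff field. *Journal of Functional Analysis* 12.

Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3.

Rothvoss, T. (2017). Constructive discrepancy minimization for convex sets. *SIAM Journal on Computing* 46.

Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association* 62.

Verzelen, N. and E. Gassiat (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* 24.
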